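\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\sket}[1]{|#1\rangle\!\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Two-way communication over a two-qubit interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unitary gate shared by two parties is a two-way channel in which the only
noise is the interference between the two directions. We show that, without
prior entanglement, the classical capacity region of every two-qubit gate $U$
is the triangle $R_1+R_2\le E(U)$, where $E(U)$ is the entangling capacity.
The success probability decays exponentially outside this triangle.

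We then construct a full-duplex code that uses prior entanglement. For the
Ising interaction $X\otimes X$ in the weak-coupling (continuous-time) limit,
it carries $\frac{\sqrt{11}}{6}\log_2 11$ bits per unit time in each direction
simultaneously. This determines the entanglement-assisted sum capacity of that
interaction, and of every interaction $aX\otimes X+bY\otimes Y$ in the same
limit, to a relative error below $3\times10^{-7}$. It follows that when many
CNOT gates are synthesized together, catalytically and with vanishing error,
the optimal Ising interaction time per gate is $0.522938$ to six decimals,
compared with $\pi/4$ for a single gate. Berry and Sanders proposed two
equalities between the communication and entangling capacities of two-qubit
gates. We prove the unassisted one in full, and the assisted one for these
interactions up to the stated error.
\end{abstract}

\section{Introduction}

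Multi-user information theory began with Shannon's paper on the two-way
channel~\cite{S61}. Two parties each supply an input and each observe an
output, and each would like to learn the other's message. Either party may
adapt its inputs to what it has already seen. Largely for this reason,
Shannon's inner and outer bounds do not meet in general.

A physical interaction between two quantum systems is a channel of this kind.
Bennett, Harrow, Leung, and Smolin began the systematic study of the
capacities of a bipartite unitary gate $U$~\cite{BHLS}. They found a formula,
involving one use of the gate, for the entangling capacity $E(U)$ (see also
Ref.~\cite{LHL}), and they showed that $E(U)$ bounds the sum capacity $C_+(U)$
for classical communication. Harrow then determined the trade-off between
entanglement and communication in \emph{one} direction~\cite{H04}. Later work
related the classical and quantum two-way regions~\cite{HL05}, related the
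regions of $U$ and $U^\dagger$~\cite{HS10}, and extended Shannon's
bounds~\cite{CLL}. To our knowledge, the two-way region itself has been
determined only for special gates, such as CNOT and SWAP.

Berry and Sanders studied two-qubit gates in detail~\cite{BS1,BS2}. Writing
$C_+^E$ for the sum capacity with free entanglement, they obtained the chain
\begin{equation}
\tfrac12 C_+^E(U)\le C_+(U)\le E(U). \label{eq:chain}
\end{equation}
They conjectured a two-way form of remote state preparation, which would imply
\begin{equation}
C_+(U)=E(U),\qquad C_+^E(U)=2E(U). \label{eq:BS}
\end{equation}
The second equality is the more surprising one. It asks a single use of the
gate to work at full strength in both directions, although neither party knows
the state on which the gate acts. Neither equality holds for all gates of
large dimension~\cite{HL08}.

Fawzi, Hayden, Savov, Sen, and Wilde approached the problem by regarding a
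gate as a quantum interference channel~\cite{FHSSW}. Their codes give two-way
rates for any gate, and their example is the two-qubit $\theta$-SWAP. They
observed that such codes never feed an output back into the gate, and they
expected that the optimal trade-off would need codes designed for the
bidirectional setting. This paper supplies such codes.

\section{Summary of Results}

\begin{itemize}
\item We determine the unassisted capacity region of every two-qubit gate. It
is $R_1+R_2\le E(U)$, which proves the first equality in (\ref{eq:BS}). The
same holds for diagonal gates and partial swaps of any dimension
(Theorem~\ref{thm:region}).

\item For every gate, the outer bounds $E(U)$ (unassisted) and
$E(U)+E(U^\dagger)$ (assisted) on the sum rate hold with an exponential strong
converse (Theorem~\ref{thm:outer}).

\item Our main construction is an entanglement-assisted full-duplex code for
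weak gates $\exp[-i(aX\otimes X+bY\otimes Y)]$, a family that contains the
weak $\theta$-SWAP. In the limit $a+b\to0$ it shows that $C_+^E/(a+b)$ lies
between $3.824545$ and $3.824547$ (Theorem~\ref{thm:duplex}). Building CNOT
gates one at a time gives $8/\pi\approx2.55$. We do not close the remaining
gap, so we do not prove the second equality in (\ref{eq:BS}) exactly for these
gates.

\item For the same weak gates and to the same accuracy, we obtain the optimal
rates for exchanging qubits and for synthesizing CNOT gates, with no net
consumption of entanglement (Corollary~\ref{cor:quantum}).

\item We find the unassisted capacity region for two sender--receiver pairs in
any network of two-qubit gates (Corollary~\ref{cor:network}).
\end{itemize}

The next two sections fix notation and define the task.
Sections~\ref{sec:unassisted} and~\ref{sec:assisted} treat communication
without and with prior entanglement. Section~\ref{sec:network} returns to the
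interference setting, and the Appendix proves a norm inequality used in the
converse.

\section{Notation}

Charlie holds a system $C$ and Donna holds a system $D$, of dimensions $d_C$
and $d_D$. A \emph{gate} is a unitary $U$ on $CD$. Primed systems are local
ancillas of arbitrary finite dimension. Logarithms are base two, $H$ is the
von Neumann entropy, $h_2$ is the binary entropy, and $X,Y,Z$ are the Pauli
matrices. Given an input state, $\Delta$ denotes the change in a quantity
caused by $U$. The entangling capacity is~\cite{BHLS,LHL}
\begin{equation}
E(U)=\sup_{\psi}\ \Delta H(DD'), \label{eq:E}
\end{equation}
where $\psi$ ranges over pure states of $CC'DD'$ and the ancilla dimensions
are unrestricted. For a bipartite vector $\psi$, we write $\|\psi\|_p$ for the
$\ell_p$ norm of its Schmidt coefficients. This is the Schatten norm of its
coefficient matrix, and local isometries preserve it.

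Define
\[
U_{a,b}\equiv e^{-i(aX\otimes X+bY\otimes Y)},\qquad U_\theta\equiv
U_{\theta,0},
\]
and
\[
\alpha_q\equiv\frac{2\sqrt q}{q+1}\log q,\qquad
\alpha\equiv\max_{q>0}\alpha_q .
\]
Childs, Leung, Verstraete, and Vidal proved that the Hamiltonian $X\otimes X$
increases entanglement at rate at most $\alpha$, whatever the
ancillas~\cite{CLVV}. Since $U_{a,b}$ is a product of two gates locally
equivalent to $U_a$ and $U_b$, this gives
\begin{equation}
E(U_{a,b})=E(U_{a,b}^\dagger)\le\alpha(a+b)\qquad(a,b\ge0). \label{eq:CLVV}
\end{equation}
The equality holds because conjugation by $Z\otimes I$ inverts $U_{a,b}$. The
maximum defining $\alpha$ is attained at $q\approx11.016$, and
\begin{equation}
1.9122727<\alpha_{11}<\alpha<1.9122733, \label{eq:numbers}
\end{equation}
with $1-\alpha_{11}/\alpha\approx2.7\times10^{-7}$.

In resource inequalities, $[c\to c]$, $[q\to q]$, $[q\to qq]$, and $[qq]$
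denote a classical bit, a qubit, a cobit, and an ebit. As in
Refs.~\cite{HS10,FHSSW}, these inequalities are asymptotic and allow
catalysts.

\section{The Information Processing Task}

An $(n,M_1,M_2)$ code has three stages.

\textbf{Encoding}. Charlie has a message $x\in\{1,\ldots,M_1\}$ and Donna has
a message $y\in\{1,\ldots,M_2\}$. In an \emph{unassisted} code they start from
a product state. In an \emph{assisted} code they also share a maximally
entangled state of any finite Schmidt rank, which can supply shared
randomness.

\textbf{Transmission}. They apply $U$ a total of $n$ times. Before each use,
each party may perform any local operation, depending on its message, on its
gate system and its memory.

\textbf{Decoding}. Each party measures its systems to guess the other's
message. The success probability $P$ is the probability that both guesses are
correct, for independent and uniform messages.

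A pair $(R_1,R_2)$ is \emph{achievable} if some sequence of codes has $P\to1$
and $\liminf\frac1n\log M_i\ge R_i$. The \emph{capacity region} is the closure
of the set of achievable pairs. The largest value of $R_1+R_2$ in it is
$C_+(U)$ without assistance and $C_+^E(U)$ with assistance.

\section{Communication without Prior Entanglement}
\label{sec:unassisted}

\subsection{Inner Bound}

We use the following one-way coding theorem.

\begin{theorem}[Harrow \cite{H04}; {\cite[Theorem~2]{HS10}}]\label{thm:harrow}
Let $\{p_j,\psi_j\}$ be a finite ensemble of pure states of $CC'DD'$ with
classical label $J$, and suppose that $\Delta I(J;DD')\ge0$. Then
\[
\langle U\rangle\ge\Delta I(J;DD')\,[c\to c]+\Delta H(DD'|J)\,[qq].
\]
\end{theorem}

If the second coefficient vanishes and $E(U)>0$, then the first is an
unassisted rate. Indeed, any sublinear amount of entanglement needed to start
the protocol can be made with $o(n)$ further uses of $U$.

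\begin{lemma}\label{lem:inner}
Let $A_k\otimes B_k$, $1\le k\le r$, be product unitaries that commute with
$U$, and put $\mathcal T(\sigma)=\frac1r\sum_kA_k\sigma A_k^\dagger$. Suppose
that
\begin{equation}
\mathcal T(\Tr_D U\rho U^\dagger)=\mathcal T(\Tr_D\rho) \label{eq:balance}
\end{equation}
for every state $\rho$ of $CD$. Then $(E(U),0)$ lies in the unassisted
capacity region.
\end{lemma}

\begin{proof}
We may assume $E(U)>0$. Let $\psi$ be a pure state whose entanglement $U$
increases by $e>0$. Replace it by
\[
\phi=\frac1{\sqrt r}\sum_k\ket k\ket k\otimes(A_k\otimes B_k)\psi,
\]
with one copy of $k$ included in $C'$ and the other in $D'$. This adds $\log
r$ to the entanglement both before and after the gate, so $\Delta H(DD')=e$
for $\phi$. The marginal of $\phi$ on $C$ is $\mathcal T(\psi^C)$, and
(\ref{eq:balance}) gives $\Delta H(C)=0$.

Now regard $C'$ as part of \emph{Donna's} ancilla, so that Charlie holds only
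$C$. Let $\phi_j$ be obtained from $\phi$ by applying a uniformly random Weyl
(generalized Pauli) operator to $C'$. Both before and after the gate, this
ensemble satisfies
\begin{align*}
H(DD'C'|J)&=H(C),\\
H(DD'C')&=H(DD')+\log d_{C'}.
\end{align*}
The first line holds because each state is pure, and the second because the
average completely depolarizes $C'$. Therefore $\Delta H(DD'C'|J)=0$ and
$\Delta I(J;DD'C')=e$. Theorem~\ref{thm:harrow} shows that $(e,0)$ is
achievable, and we take the supremum over $\psi$.
\end{proof}

Berry and Sanders used the symmetries of two-qubit gates to build ensembles
that gain information by losing entanglement~\cite{BS1,BS2}. For two-qubit
gates, Lemma~\ref{lem:inner} can also be viewed as the time reversal of their
construction in the sense of Harrow and Shor~\cite{HS10}. We have not found
this consequence in the literature.

\subsection{Outer Bound}

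The weak converses corresponding to the next theorem are in
Refs.~\cite{BHLS,BS2}. Like them, we run the code on a superposition of
messages.

\begin{theorem}[Strong Converse]\label{thm:outer}
Let $U$ be any gate, let $\Gamma=d_Cd_D$, and let $0<\delta\le1$. Suppose that
an unassisted code has $\log M_1M_2\ge n[E(U)+\delta]$, or that an assisted
code has $\log M_1M_2\ge n[E(U)+E(U^\dagger)+\delta]$. Then
\[
P\le2^{-n\delta^3/(40000\,\Gamma^3)}.
\]
\end{theorem}

\begin{proof}
For $0<\epsilon<\frac12$ put $1/p=\frac12+\epsilon$ and
$1/p'=\frac12-\epsilon$. Let $N(U)$ be the supremum of
$\|U\psi\|_p/\|\psi\|_p$ over all vectors and all ancillas.
Lemma~\ref{lem:norm} in the Appendix states that
\begin{equation}
\log N(U)\le\epsilon E(U)+35(\Gamma\epsilon)^{3/2}. \label{eq:norm}
\end{equation}
By duality, $U$ increases the $p'$-norm by a factor of at most
$N(U^\dagger)$.

Replace all local operations by isometries, with the guesses written in local
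registers. Let $\psi_{xy}$ be the final state for messages $x,y$. Let
$M=M_1M_2$, and let $d$ be the Schmidt rank of the initial state, so that
$d=1$ without assistance. The state
\[
\Psi=M^{-1/2}\sum_{x,y}\ket x\ket y\otimes\psi_{xy}
\]
arises from the initial state by local isometries and $n$ gates. Hence
$\|\Psi\|_p\le d^{\epsilon}N(U)^n$.

Let $\Pi$ project onto the event that both guesses are correct. In that event
each party holds both messages, so
\[
\Pi\Psi=M^{-1/2}\sum_{x,y}\ket{x,y}\ket{x,y}\otimes\phi_{xy},
\]
where $\phi_{xy}$ is obtained from $\psi_{xy}$ by local contractions. The
coefficient matrix of $\Pi\Psi$ is block diagonal with $M$ blocks, which gives
\[
\|\Pi\Psi\|_{p'}\le M^{-\epsilon}\max_{x,y}\|\psi_{xy}\|_{p'}.
\]
The maximum is at most $1$, and it is also at most
$d^{-\epsilon}N(U^\dagger)^n$. By H\"older's inequality,
$P=\langle\Psi|\Pi|\Psi\rangle\le\|\Psi\|_p\|\Pi\Psi\|_{p'}$. Thus $P\le
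M^{-\epsilon}N(U)^n$ without assistance, and $P\le
M^{-\epsilon}N(U)^nN(U^\dagger)^n$ with assistance. In either case
(\ref{eq:norm}) gives
\[
\log P\le-n\left[\epsilon\delta-70(\Gamma\epsilon)^{3/2}\right].
\]
The choice $\sqrt\epsilon=\delta/(140\,\Gamma^{3/2})$ finishes the proof.
\end{proof}

\subsection{The Capacity Region}

\begin{theorem}[Unassisted Capacity Region]\label{thm:region}
Let $U$ be any two-qubit gate, any gate that is diagonal in a product basis
$\{\ket i\ket j\}$, or a partial swap $e^{i\theta\,\mathrm{SWAP}}$ of any
dimension. Its unassisted capacity region is
\[
\{(R_1,R_2):R_1,R_2\ge0,\ R_1+R_2\le E(U)\}.
\]
At nonnegative rates outside this region, the success probability decays
exponentially.
\end{theorem}

\begin{proof}
Up to local unitaries before and after it, a two-qubit gate has the form
$\exp[-i(aX\otimes X+bY\otimes Y+cZ\otimes Z)]$~\cite{KC,KBG}. This commutes
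with $\sigma\otimes\sigma$ for $\sigma\in\{I,X,Y,Z\}$. A partial swap commutes
with $A\otimes A$ for every Weyl operator $A$. In both cases $\mathcal T$ is
completely depolarizing, so (\ref{eq:balance}) holds. For a diagonal gate,
take the $A_k$ to be the diagonal Weyl operators and $B_k=I$. Then $\mathcal
T$ keeps only the diagonal of Charlie's state, which $U$ preserves.

Lemma~\ref{lem:inner} gives the point $(E(U),0)$, and exchanging the parties
gives $(0,E(U))$. Time sharing fills the triangle, and
Theorem~\ref{thm:outer} is the converse.
\end{proof}

\section{Full-Duplex Communication with Prior Entanglement}
\label{sec:assisted}

Theorem~\ref{thm:region} says that unassisted parties lose nothing by taking
turns. With prior entanglement they can do much better than taking turns with
those codes.

\subsection{The Full-Duplex Code}

\begin{theorem}[Full-Duplex Communication]\label{thm:duplex}
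There is an absolute constant $c$ with the following property. Let $a,b\ge0$
and
\begin{equation}
R=\alpha_{11}(a+b)-c\,(a+b)^{4/3}. \label{eq:R}
\end{equation}
If $R>0$, then $(R,R)$ is achievable over $U_{a,b}$ with assistance, using a
bounded number of ebits per gate. Consequently,
\[
2\alpha_{11}(a+b)-2c(a+b)^{4/3}\le C_+^E(U_{a,b})\le2\alpha(a+b).
\]
\end{theorem}

The parties hold their two codebooks in a shared superposition. If they could
restrict this superposition to the codebooks in which their two messages have
the \emph{same} codeword, then each could read off the other's message. The
code lengthens the common prefix of the two codewords at a constant speed.

\begin{proof}
The upper bound follows from Theorem~\ref{thm:outer} and (\ref{eq:CLVV}). For
the lower bound we first treat $U_\theta$. We may assume that $\theta$ is
smaller than an absolute constant, since otherwise the claim is vacuous for
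large $c$. All constants in $O(\cdot)$ are absolute. Set
\[
q=11,\quad\lambda=\frac{\sqrt q}{q+1},\quad
W=\lceil\theta^{-1/3}\rceil,\quad L=W^2 .
\]
We describe a block that exchanges messages $x,y\in\ZZ_q^L$.

\textbf{Codebook Register}. A \emph{shared register} is a pair of registers,
one per party, in the span of the vectors $\sket s\equiv\ket s\ket s$. The
parties can permute the values of shared registers without interaction, by
each permuting its own copy. The code uses two shared registers.

The first is a bit $j$, whose two copies are the qubits on which the gate
acts. On this register $U_\theta$ acts as $e^{-i\theta\mathsf X}$, where
$\mathsf X\sket j=\sket{1-j}$.

The second takes values in the set $\mathcal S$ of pairs $s=(f,g)$ of
permutations of $\ZZ_q^L$. The strings $f(x)$ and $g(y)$ are the two
codewords. Fix $x,y$, and let $\kappa(s)$ be the length of the longest common
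prefix of $f(x)$ and $g(y)$. For uniform $s$ the codewords are independent and
uniform, so $\kappa(s)\ge\ell$ with probability $q^{-\ell}$. For
$0\le\ell\le L$ define
\[
\Theta_\ell=\sqrt{\frac{q^{\ell}}{|\mathcal S|}}
\sum_{s:\,\kappa(s)\ge\ell}\sket s,\qquad
v_\ell=\sket{\ell\bmod2}\otimes\Theta_\ell .
\]
Then $\langle\Theta_\ell|\Theta_m\rangle=q^{-|\ell-m|/2}$. Vectors $v_\ell$ of
opposite parity are orthogonal. The Gram matrix of the $v_\ell$ therefore has
unit diagonal and off-diagonal row sums at most $2/(q-1)=1/5$, so that
\begin{equation}
\frac45\sum_\ell|c_\ell|^2\le\Big\|\sum_\ell c_\ell v_\ell\Big\|_2^2
\le\frac65\sum_\ell|c_\ell|^2. \label{eq:riesz}
\end{equation}

Fix a nonzero smooth real function $\chi$ supported in $(0,1)$. Put
$n=\lfloor(L-W)/(2\lambda\theta)\rfloor$ and $\tau=n\theta$. For $0\le
t\le\tau$ define the wave packet
\begin{equation}
w(t)=\sum_{\ell=0}^{L}(-i)^\ell\,\chi_\ell(t)\,v_\ell,\quad
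\chi_\ell(t)=\chi\Big(\frac{\ell-2\lambda t}{W}\Big). \label{eq:packet}
\end{equation}
Its nonzero terms have $2\lambda t<\ell<2\lambda t+W$. In particular they have
$1\le\ell\le L-1$ at all times, $\ell<W$ at time $0$, and $\ell\ge L-W$ at
time $\tau$.

\textbf{Encoding}. The parties prepare $\hat w=w(0)/\|w(0)\|_2$ by exchanging
$O(W)$ qubits, as follows. Write $[z]$ for the first $W$ digits of a string
$z$. The amplitude of $\hat w$ at $(j,f,g)$ has the form $F(j,[f(x)],[g(y)])$,
where the function $F$ does not depend on the messages. Charlie prepares the
normalization of
\[
\sum_{j\in\{0,1\}}\ \sum_{u,u'\in\ZZ_q^W}F(j,u,u')\,\sket j\ket u\ket{u'}
\]
and sends Donna the register $u'$ and one copy of $j$. The codebook register
starts in the maximally entangled state $\Theta_0$.

Charlie reversibly replaces $u$ by $z=u-[f(x)]$, copies $z$ in the
computational basis, and sends the copy to Donna. Both replace $f$ by the
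permutation $\tilde f$ obtained by adding $z$ to the first $W$ digits of every
value of $f$. The map $(f,u)\mapsto(\tilde f,z)$ is a bijection, and
$u=[\tilde f(x)]$. The new amplitude is thus proportional to $F(j,[\tilde
f(x)],u')$. It does not depend on $z$, so the shared register $z$ factors out.
Donna then does the same with $u'$, $g$, and $y$. The resulting state is $\hat
w$.

\textbf{Transmission}. For $j\in\{0,1\}$, consider the disjoint pairs of digit
positions $(\ell,\ell+1)$ with $1\le\ell\le L-1$ and $\ell\not\equiv
j\pmod2$. Let $G_j$ be the group of permutations of $\ZZ_q^L$ that permute the
$q^2$ values of each such pair separately and leave any unpaired digit alone.
It acts on the codebook register by $\gamma(f,g)=(\gamma\circ f,\gamma\circ
g)$.

The parties perform $n$ rounds. In each round they use fresh shared randomness
to choose independent uniform elements $\gamma_0\in G_0$ and $\gamma_1\in
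G_1$. Let $S$ be the local operation
\[
S\,\sket j\sket s=\sket j\sket{\gamma_j s}.
\]
They apply $S$, then $U_\theta$, then $S^\dagger$.

\textbf{Decoding}. Both parties measure $s=(f,g)$. Charlie sends the last $W$
digits of $f(x)$, and Donna sends the last $W$ digits of $g(y)$. If
$\kappa(s)\ge L-W$, then each party now knows both codewords and recovers the
other's message by inverting $f$ or $g$.

\textbf{Error Analysis}. Let $P_j$ be the average of $G_j$ acting on the
codebook register. It is an orthogonal projector. If $\ell\equiv j$, then no
pair of $G_j$ straddles the end of the prefix of length $\ell$, and so
$P_j\Theta_\ell=\Theta_\ell$.

Suppose instead that $\ell\not\equiv j$ and $1\le\ell\le L-1$. For uniform
$\gamma\in G_j$, the probability that $\kappa(\gamma s)\ge\ell$ is $0$ if
$\kappa(s)<\ell-1$, and it is $1$ if $\kappa(s)\ge\ell+1$. In the remaining
case, the codewords agree on the first $\ell-1$ digits and differ on the pair
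$(\ell,\ell+1)$. Their values on this pair become two uniformly random
distinct elements of $\ZZ_q^2$, whose first digits agree with probability
$(q-1)/(q^2-1)=1/(q+1)$. Hence
\[
\Pr_\gamma\{\kappa(\gamma s)\ge\ell\}
=\frac{\mathbf 1\{\kappa(s)\ge\ell-1\}+q\,\mathbf 1\{\kappa(s)\ge\ell+1\}}{q+1}.
\]
Multiplying by $q^{\ell/2}$ gives the key identity
\begin{equation}
P_j\Theta_\ell=\lambda\,(\Theta_{\ell-1}+\Theta_{\ell+1}). \label{eq:key}
\end{equation}

Let $K=\EE[S^\dagger\mathsf XS]$, a Hermitian operator of norm at most one. By
the independence of $\gamma_0$ and $\gamma_1$, it maps $\sket j\otimes\Theta$
to $\sket{1-j}\otimes P_{1-j}P_j\Theta$. Therefore
\begin{equation}
Kv_\ell=\lambda\,(v_{\ell-1}+v_{\ell+1}),\qquad1\le\ell\le L-1.
\label{eq:hop}
\end{equation}
By (\ref{eq:packet}) and (\ref{eq:hop}), the coefficient of $v_\ell$ in $\dot
w+iKw$ is
\[
(-i)^\ell\left[\dot\chi_\ell+\lambda(\chi_{\ell+1}-\chi_{\ell-1})\right].
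\]
This is $O(W^{-3})$ by Taylor's theorem, and it vanishes for all but $O(W)$
values of $\ell$. So (\ref{eq:riesz}) gives $\|\dot w+iKw\|_2=O(W^{-5/2})$. It
also gives $\|w(0)\|_2=\Omega(W^{1/2})$. Integrating the derivative of
$e^{itK}w(t)$, we obtain
\begin{equation}
\Big\|e^{-i\tau K}\hat w-\frac{w(\tau)}{\|w(0)\|_2}\Big\|_2
=O(\tau W^{-3})=O(\theta^{1/3}). \label{eq:travel}
\end{equation}

Let $V$ be the random unitary performed by the $n$ rounds. Both
$\EE[S^\dagger e^{-i\theta\mathsf X}S]$ and $e^{-i\theta K}$ are contractions
within $\theta^2/2$ of $I-i\theta K$ in operator norm. The rounds are
independent, so
\begin{equation}
\big\|\EE V-e^{-i\tau K}\big\|\le n\theta^2=O(L\theta)=O(\theta^{1/3}).
\label{eq:average}
\end{equation}
Let $\Pi$ project onto $\kappa(s)\ge L-W$, and recall that $\Pi
w(\tau)=w(\tau)$. By convexity, (\ref{eq:travel}), and (\ref{eq:average}), the
decoding succeeds with probability at least
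\[
\EE\|\Pi V\hat w\|_2^2\ge\|\Pi(\EE V)\hat w\|_2^2\ge1-O(\theta^{1/3}).
\]

The gate must also carry the $O(W)$ qubits and bits used in encoding and
decoding. The power $U_\theta^{\lfloor\pi/(4\theta)\rfloor}$ is within $\theta$
of $U_{\pi/4}$, which is locally equivalent to CNOT, and three CNOT gates make
a SWAP. These transmissions thus take $O(W/\theta)$ uses and add $O(W\theta)$
to the error. In total, a block uses the gate at most
\begin{equation}
\frac{L}{2\lambda\theta}\left(1+O(\theta^{1/3})\right) \label{eq:uses}
\end{equation}
times, and it fails with probability at most $\eta=O(\theta^{1/3})$ for every
pair $(x,y)$.

\textbf{Outer Code}. Run many independent blocks. In each one, add independent
uniform shared pads to the two inputs and subtract them from the two guesses.
Each direction is then a memoryless additive-noise channel on $\ZZ_q^L$. Its
noise is independent of both messages and is nonzero with probability at most
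$\eta$, so its capacity is at least $(1-\eta)L\log q-1$. Use a
capacity-achieving code in each direction and divide by (\ref{eq:uses}). This
achieves the rate
\[
2\lambda\theta\log q\,\big(1-O(\theta^{1/3})\big)
=\alpha_{11}\theta-O(\theta^{4/3})
\]
in both directions at once. For fixed $\theta$ the block is fixed, so the
entanglement used per gate is bounded.

\textbf{Two Couplings}. We use the catalysis of Vidal and Cirac~\cite{VC}.
Give each party three qubits labeled $0,1,2$. The operators $X_0X_1$ and
$Z_0X_2$ are anticommuting Hermitian unitaries, so a local change of basis
identifies them with $X$ and $Y$ of the gate qubit. Let the two qubits labeled
$0$ hold an ebit fixed by $X\otimes X$ and $Z\otimes Z$. Then $U_{a,b}$
preserves this ebit, acts as $U_a$ on the qubits labeled $1$, and acts as
$U_b$ on the qubits labeled $2$. The two codes run side by side, and
$a^{4/3}+b^{4/3}\le(a+b)^{4/3}$ gives (\ref{eq:R}).
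\end{proof}

The transmission stage does not depend on the messages at all. The short
encoding stage writes both messages into the shared register, where they are
almost entirely hidden from each party alone, and the gate then uncovers them
for both parties together. This is why no two-way remote state preparation is
needed.

Several ingredients are familiar from elsewhere. Averaging a Hamiltonian over
random local operations is randomized dynamical decoupling~\cite{VK}. The
recursion (\ref{eq:key}), with $q$ the square of the local dimension, also
governs domain walls in random unitary circuits~\cite{NVH,vK}, where it
describes a random walk. Here the shared bit turns it into a hopping
Hamiltonian, whose wave packets move ballistically.

\subsection{Quantum Communication and Gate Synthesis}

The codebook register needs a great deal of entanglement, but known results
allow us to recycle it.

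\begin{corollary}\label{cor:quantum}
Let $a,b\ge0$, and suppose that $R$ in (\ref{eq:R}) is positive. Then
\begin{align*}
\langle U_{a,b}\rangle&\ge\tfrac R2\,[q\to q]+\tfrac R2\,[q\leftarrow q],\\
\langle U_{a,b}\rangle&\ge R\,\langle\mathrm{CNOT}\rangle .
\end{align*}
Neither inequality holds with a number greater than $\alpha(a+b)$ in place of
$R$.
\end{corollary}

\begin{proof}
Say that $(R_1,R_2,e)$ is \emph{clean} for $U$ if $U$ yields $R_1$ forward
cobits, $R_2$ backward cobits, and $e$ ebits per use, discarding only a
sublinear number of qubits in a fixed state. Negative $e$ means consumption.
Harrow and Shor prove two facts~\cite[Theorems~1 and~3]{HS10}, the first
building on Ref.~\cite{HL05}:
\begin{enumerate}
\item If $(R_1,R_2)$ is classically achievable with a finite rate of
entanglement, then $(R_1,R_2,e)$ is clean for some $e$.
\item If $(R_1,R_2,e)$ is clean for $U$, then $(R_2,R_1,-e-R_1-R_2)$ is clean
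for $U^\dagger$.
\end{enumerate}
Since $U_{a,b}$ is locally equivalent to its inverse, both $(R,R,e)$ and
$(R,R,-e-2R)$ are clean for some $e$. Time sharing gives
\[
\langle U_{a,b}\rangle\ge R\left([q\to qq]+[qq\leftarrow q]-[qq]\right).
\]
The two claims now follow from Harrow's identities~\cite{H04}
\begin{align*}
2[q\to qq]&=[q\to q]+[qq],\\
[q\to qq]+[qq\leftarrow q]&=\langle\mathrm{CNOT}\rangle+[qq].
\end{align*}
For the converse, each qubit transmission and each CNOT can create an ebit, so
(\ref{eq:CLVV}) applies.
\end{proof}

Let $b=0$ and $a\to0$. The optimal asymptotic time per CNOT under the
Hamiltonian $X\otimes X$ then lies between $1/\alpha$ and $1/\alpha_{11}$, and
both numbers round to $0.522938$. The time-optimal synthesis of a single CNOT
by local control takes time $\pi/4\approx0.785$~\cite{KBG}.

\section{The Connection to Interference Channels}
\label{sec:network}

\begin{example}
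Regard the $\theta$-SWAP of Ref.~\cite{FHSSW} as a gate on $CD$, with each
party keeping its own qubit. It is locally equivalent to
$U_{\theta/2,\theta/2}$, and Theorem~\ref{thm:region} gives its unassisted
region for every $\theta$.

For small $\theta$ the region is explicit. The gate $U_a$ shifts $\beta$ to
$\beta+a$ in the state $\cos\beta\ket{00}-i\sin\beta\ket{11}$, and the largest
derivative of $h_2(\sin^2\beta)$ is $\alpha$. Two such states, the catalysis
above, and (\ref{eq:CLVV}) show that
$E(U_{\theta/2,\theta/2})=\alpha\theta-O(\theta^2)$. So, to first order, about
$1.91227\,\theta$ bits per use can be divided between the two directions
without assistance. With assistance, about the same number can be sent in each
direction.

Compare a code in which both parties feed in products of pure one-qubit states
and decode from the gate outputs, as in the single-letter codes of
Ref.~\cite{FHSSW}. The generator of the gate has norm $\theta$. For
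$\theta\le\pi/4$, each output qubit therefore has fidelity at least
$\cos^2\theta$ with the state its owner put in, and its entropy given that
state is at most $h_2(\sin^2\theta)$. By the Holevo bound, such codes have
rates $O(\theta^2\log(1/\theta))$, a vanishing fraction of the capacity.
\end{example}

Theorem~\ref{thm:region} says that a two-qubit gate behaves like an undirected
link of capacity $E(U)$. This solves a two-user problem for arbitrary
networks. Let the vertices of a finite graph be laboratories with no prior
entanglement. Each edge $e$ carries a two-qubit gate $U_e$. A code uses every
gate $n$ times, in any predetermined order and interleaved with local
operations. Two senders each have a message for a partner receiver.

\begin{corollary}\label{cor:network}
The capacity region of such a network is the set of pairs $R_1,R_2\ge0$ that
satisfy, for every cut of the graph,
\[
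\sum_{i:\ \text{the cut separates pair }i}R_i\ \le
\sum_{e\text{ crossing the cut}}E(U_e).
\]
\end{corollary}

\begin{proof}
Merge the laboratories on each side of a cut. The proof of
Theorem~\ref{thm:outer} applies to the messages that cross the cut, with
$N(U)$ replaced by the product of $N(U_e)$ over the crossing edges. This gives
the converse.

Hu's theorem states that, for two commodities in an undirected graph, the cut
conditions suffice for a fractional flow~\cite{Hu}. By
Theorem~\ref{thm:region}, each edge can divide its capacity between its two
directions as this flow requires. The parties then relay the messages along
the finitely many paths of the flow.
\end{proof}

\section{Outlook}

The most immediate question concerns the integer $11$. Our code needs an
integer alphabet size $q$, while the outer bound corresponds to
$q\approx11.016$. We do not know whether a code can close the gap in
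(\ref{eq:numbers}), or whether the second equality in (\ref{eq:BS}) fails by
this tiny margin. We have also left open the assisted sum capacity at general
coupling strengths and for interactions with three couplings, as well as the
shape of the assisted region away from its symmetric point.

Theorem~\ref{thm:region} reduces the unassisted problem to the single-use
quantity (\ref{eq:E}), but it does not bound the ancillas needed to evaluate
that quantity. Such a bound for two-qubit gates would make their capacity
regions a finite-dimensional optimization.

\appendix[A Dimension-Independent Norm Inequality]

The proof below adapts the commutator estimates of complex interpolation
theory due to Rochberg and Weiss~\cite{RW}. What matters for us is that the
error term does not depend on the ancillas.

\begin{lemma}\label{lem:norm}
Let $U$ be a gate, $\Gamma=d_Cd_D$, $0<\epsilon<\frac12$, and
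$1/p=\frac12+\epsilon$. Every vector $\zeta$ of $CC'DD'$ satisfies
\[
\|U\zeta\|_p\le\left[1+\epsilon E(U)\ln2+24(\Gamma\epsilon)^{3/2}\right]
\|\zeta\|_p .
\]
In particular, (\ref{eq:norm}) holds.
\end{lemma}

\begin{proof}
Expand $U$ in products of Weyl operators. There are $\Gamma^2$ coefficients,
and their squared moduli sum to one. Hence $U$ increases every Schatten norm
by a factor of at most $\Gamma$.

For a unit vector with Schmidt decomposition
$\psi=\sum_is_i\ket{e_i}\ket{f_i}$, $s_i>0$, put
\[
\psi(z)=\sum_is_i^{1+2z}\ket{e_i}\ket{f_i}.
\]
For $|z|\le\frac12$ we have $\|\psi(z)\|_r=1$, where
$1/r=\frac12+\operatorname{Re}z$. By H\"older's inequality, any two unit
vectors therefore satisfy
\begin{equation}
|\langle\phi(-\bar z)|\psi(z)\rangle|\le1,\quad
|\langle\phi(-\bar z)|U|\psi(z)\rangle|\le\Gamma \label{eq:holder}
\end{equation}
on this disc. Both inner products are analytic in $z$.

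We may assume that $\|\zeta\|_p=1$ and $\|U\zeta\|_p\ge1$. Then
$\zeta=\psi(\epsilon)$ for some unit vector $\psi$. By duality there is a unit
vector $\phi$ such that $\|U\zeta\|_p=F(\epsilon)$, where
\[
F(z)=\langle\phi(-\bar z)|U|\psi(z)\rangle .
\]
Let $\omega=U\psi$ and
\[
G(z)=F(z)-\langle\phi(-\bar z)|\omega(z)\rangle .
\]
Then $G(0)=0$, and $|G|\le2\Gamma$ on the disc. Also
$G'(0)=\langle\phi|\xi\rangle$, where $\xi=U\psi'(0)-\omega'(0)$.

The Schwarz lemma gives $|G(z)/z|\le4\Gamma$. The same bound holds with any
unit vector in place of $\phi$, so $\|\xi\|_2\le4\Gamma$. Applying the Schwarz
lemma to $G(z)/z-G'(0)$ and to $F(z)-F(0)$ gives
\begin{align*}
|G(\epsilon)-\epsilon\langle\phi|\xi\rangle|&\le16\Gamma\epsilon^2,\\
|F(\epsilon)-\langle\phi|\omega\rangle|&\le4\Gamma\epsilon .
\end{align*}
Since $F(\epsilon)\ge1$, the second line implies
$\|\phi-\omega\|_2^2\le8\Gamma\epsilon$.

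Finally, $\langle\psi|\psi'(0)\rangle=\sum_is_i^2\ln s_i^2$, and likewise for
$\omega$. So (\ref{eq:E}) gives
\[
\langle\omega|\xi\rangle
=\langle\psi|\psi'(0)\rangle-\langle\omega|\omega'(0)\rangle\le E(U)\ln2 .
\]
Combining these estimates with the first bound in (\ref{eq:holder}),
\begin{align*}
F(\epsilon)&\le1+\operatorname{Re}G(\epsilon)\\
&\le1+\epsilon E(U)\ln2+4\Gamma\epsilon\sqrt{8\Gamma\epsilon}
+16\Gamma\epsilon^2\\
&\le1+\epsilon E(U)\ln2+24(\Gamma\epsilon)^{3/2}.
\end{align*}
Taking logarithms and using $24/\ln2<35$ yields (\ref{eq:norm}).
\end{proof}

\end{document}
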